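# The minimax error of one-pass Cholesky factorization under entrywise perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a perturbed positive semi-definite matrix can be factored in one pass. The input $A$ is symmetric of order $n$, has entries in $[-1,1]$, and lies within a known entrywise distance $\varepsilon$ of a positive semi-definite matrix. The error is the largest entry of $|A-LL^\top|$. Methods are deterministic and use exact arithmetic.

A column method knows the diagonal and writes one column of $L$ after each column of $A$ that it reads. We prove that the optimal worst-case error of such methods is $n^{1-o(1)}\varepsilon$ when $\varepsilon\le 1/n$. The lower bound allows adaptive pivoting and unlimited computation, and a plain diagonal shift matches it.

For methods that proceed row by row without pivoting, the optimal error is $\min\{n\varepsilon,(n\varepsilon^2)^{1/3},1\}$ up to logarithmic factors. A new algorithm attains the middle rate in $\mathcal O(n^3\log n)$ operations. For $\varepsilon=n^{-a}$ with fixed $1\le a<2$, its worst-case error is polynomially smaller than that of every column method.

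## 1. Introduction

Every positive semi-definite (PSD) matrix $K\in\mathbb R^{n\times n}$ can be written as
$$K=LL^\top$$
with $L$ lower triangular. The Cholesky algorithm finds $L$ in a single pass. Column $t$ of $L$ depends only on the first $t$ columns of $K$, and row $t$ depends only on the leading $t\times t$ block. The factor can therefore be used while the matrix is still being generated, as in the sequential sampling of a Gaussian process.

In applications the entries of $K$ carry errors from rounding, quadrature or measurement. The available matrix $A$ satisfies only $|A_{ij}-K_{ij}|\le\varepsilon$. If $K$ is nearly singular, $A$ may be indefinite and the algorithm breaks down. The simplest cure is to factor $A+n\varepsilon I$, which magnifies the error in the data by a factor $n$.

Many alternatives have been proposed, most recently the finite-time Cholesky method of Manavalan and Schönlieb [14]. They seek a method that keeps the access pattern of the canonical algorithm and competes with pivoting. They leave open its stability, and raise the case of matrices that have numerically lost semi-definiteness. This suggests two questions about all one-pass methods. How small can the error be, and how much does pivoting help? Table 1 summarizes our answers.

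**Table 1.** Worst-case entrywise error of deterministic methods in exact arithmetic, for entries in $[-1,1]$, known $\varepsilon\le1/n$, and large $n$.

| Methods | Error |
|---|---|
| Unrestricted access to $A$ | at most $\varepsilon$ |
| Diagonal loading | $n\varepsilon$ |
| Best column method, pivoting allowed (Theorem 2.4) | $n^{1-o(1)}\varepsilon$ |
| Best row method, no pivoting (Theorem 2.3) | $\min\{n\varepsilon,(n\varepsilon^2)^{1/3}\}$, up to logarithms |
| Finite-time Cholesky, $\varepsilon\ge2^{-n}$ (Proposition 3.1) | at least $c/\log(1/\varepsilon)$ |

### 1.1. Previous work

*Pivoted Cholesky* is the standard method for PSD matrices. Higham [9] showed that a perturbation can be amplified in the Schur complement by $\|A_{11}^{-1}A_{12}\|^2$. This quantity can be exponentially large even under complete pivoting.

*Diagonal loading* is the usual safeguard in low precision [10]. *Modified Cholesky methods* [8, 19, 4, 7] and *deflation* [5] choose the perturbation during the factorization, and the finite-time method [14] applies a smooth function to each pivot. Kulkarni, Demmel and Grigori [11] give entrywise guarantees for an adaptive-precision factorization, but these are lost once a breakdown has to be repaired. All of this work studies particular algorithms. We know of no earlier lower bound that covers arbitrary pivoting and arbitrary modification of the columns.

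*Online algorithms* are closest to our upper bound. Elad, Kale and Naor [6] study semi-definite programs whose solution may only increase. Nikolov, Tang and Ullman [17] factor a rectangular matrix online, within logarithmic factors of its $\gamma_2$ norm, and Nikolov and Tang [16] relate this to growing a PSD matrix. Their problem has two different factors and allows a multiplicative loss in the norms. Here the factors must coincide, the input is indefinite, and the diagonal must be reproduced up to a small additive error.

We borrow the use of growing matrices from this literature, and our layers of indices are in the same spirit. The potential argument is a weighted form of the perceptron analysis [15], and the dyadic blocks are those of Bentley and Saxe [2]. A related square-root loss occurs when a near-isometry is extended to one more point [13].

For the lower bounds we use Kashin's representations in the form given by Lyubarskii and Vershynin [12], and an inequality of Rudelson and Vershynin [18]. Enforcing global linear structure through short relations is an idea familiar from locally testable codes [1].

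### 1.2. Contributions

All statements concern the entrywise model of Section 2.1, with deterministic methods, exact arithmetic and known $\varepsilon$.

1. For $\varepsilon\le1/n$, no column method improves on diagonal loading by more than a factor $n^{o(1)}$, however it chooses its pivots.
2. We construct a pivot-free row method with error $\mathcal O((n\varepsilon^2\log^2n)^{1/3})$. We also determine the optimal error of row methods for all $\varepsilon$, up to logarithmic factors.
3. For every evolution time, the worst-case error of finite-time Cholesky is at least $c/\log(1/\varepsilon)$ when $2^{-n}\le\varepsilon\le1/10$.

Section 2.1 defines the model and Section 2.2 gives the algorithm. Row methods are analyzed in Section 2.3 and column methods in Section 2.4. Section 3 treats finite-time Cholesky.

## 2. One-pass Cholesky factorization

We write $\|B\|_{\max}=\max_{ij}|B_{ij}|$, and $\|\cdot\|$ for the Euclidean and spectral norms. For an index set $J$, $\Pi_J$ is the coordinate projection onto $J$ and $B_J$ is the submatrix of columns in $J$. For $\varepsilon>0$ the admissible inputs are
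$$\mathcal A(n,\varepsilon)=\{A=A^\top\in\mathbb R^{n\times n}:\ \|A\|_{\max}\le1,\ \|A-K\|_{\max}\le\varepsilon\text{ for some }K\succeq0\}.$$
The *error* of an output $L\in\mathbb R^{n\times n}$ is $\|A-LL^\top\|_{\max}$.

### 2.1. Variational formulation

A *column method* knows $n$, $\varepsilon$ and the diagonal of $A$. In step $t$ it chooses a new pivot index $p_t$, reads column $p_t$ of $A$, and writes column $t$ of $L$. This column must vanish in rows $p_1,\dots,p_{t-1}$.

A *row method* knows $n$ and $\varepsilon$. In step $t$ it reads $A_{t,1:t}$ and writes row $t$ of a lower triangular $L$.

In both cases each decision is an arbitrary deterministic function of the data read so far, and written entries are final. Only this dependence matters, not the order in which an implementation touches memory.

Diagonal loading and finite-time Cholesky belong to both classes. Cholesky with complete (diagonal) pivoting is a column method, and it remains one under any deflation or modification computed from the data read. Rules that consult unread off-diagonal entries, such as the Gershgorin sums in [19], are not column methods.

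Define
$$\mathsf C(n,\varepsilon)=\inf_{\text{column methods}}\ \sup_{A\in\mathcal A(n,\varepsilon)}\|A-LL^\top\|_{\max},$$
and define $\mathsf R(n,\varepsilon)$ in the same way for row methods. Both are nondecreasing in $\varepsilon$. Factoring $A+\mu I$ with $\mu>n\varepsilon$, or returning $L=0$, gives
$$\mathsf C(n,\varepsilon),\ \mathsf R(n,\varepsilon)\le\min\{n\varepsilon,1\}.\tag{2.1}$$
Applying a method to $sA$ and dividing its output by $\sqrt s$ gives
$$\mathsf R(n,s\varepsilon)\ge s\,\mathsf R(n,\varepsilon),\qquad0<s\le1.\tag{2.2}$$
Finally, if $L$ has rows $x_i$ and error at most $\delta$, then for every $c\in\mathbb R^n$,
$$\Big\|\sum_ic_ix_i\Big\|^2\le c^\top Ac+\delta\|c\|_1^2.\tag{2.3}$$

### 2.2. Repairing a failed pivot by a gradient flow

We factor a working matrix $M=A+\mu I+P$. The shift $\mu$ may be much smaller than $n\varepsilon$, so pivots can fail. When one does, we increase the PSD matrix $P$, even on indices whose rows have already been written. Those rows cannot be corrected. However, row $i$ goes out of date by a vector of length at most $\sqrt{P_{ii}}$, so it suffices to keep the diagonal of $P$ small.

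Set
$$\Lambda=\lfloor\log_2n\rfloor+2,\qquad\mu=(256\Lambda^2n\varepsilon^2)^{1/3},\qquad\beta=128n\varepsilon^2/\mu.\tag{2.4}$$
Then $2\Lambda^2\beta=\mu^2$.

The indices are partitioned into *layers* $U_0,U_1,\dots$, and initially all lie in $U_0$. Layer $\ell$ has a PSD matrix $P_\ell\in\mathbb R^{n\times n}$, initially zero. It also has a list $F_\ell$ of the indices that have left it, in order of departure.

A *repair* along a unit vector $w$ sets $w_\ell=\Pi_{U_\ell}w$ and runs the flow
$$\frac{d}{d\tau}P_\ell=32^{-\ell}w_\ell w_\ell^\top,\qquad\ell\ge0.\tag{2.5}$$
This is the gradient flow of $-\sum_\ell w_\ell^\top P_\ell w_\ell$ in the metric $\sum_\ell32^\ell\|\cdot\|_F^2$. It stops at time $\mu$, or earlier if some $i\in U_\ell$ reaches $(P_\ell)_{ii}=2^{-\ell}\beta$. Every index that has reached this value then moves to $U_{\ell+1}$ and is appended to $F_\ell$.

A *dyadic block* of a list is the set of entries in positions $(j-1)2^h+1,\dots,j2^h$, where $j\ge1$ and $h\ge0$, once all these positions are filled. Define
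$$P=\Lambda\sum_\ell\Big(P_\ell+\sum_{J\text{ dyadic block of }F_\ell}\Pi_JP_\ell\Pi_J\Big).\tag{2.6}$$
The flow does not change $\Pi_JP_\ell\Pi_J$ for $J\subseteq F_\ell$. Hence each repair adds a PSD matrix to $P$. Below, $M_t$ denotes the leading $t\times t$ block of the current $M$.

**Algorithm 1 (Row Cholesky with repairs).** Start with an empty matrix $W$. For $t=1,\dots,n$, read $A_{t,1:t}$ and proceed as follows.

1. Set $b=M_{1:t-1,t}$ and $\alpha=M_{tt}-b^\top M_{t-1}^{-1}b$.
2. If $\alpha\le0$, repair along the unit vector proportional to $(-M_{t-1}^{-1}b,1,0,\dots,0)$. Write the increase of $P$ as $ZZ^\top$, append the columns of $Z_{1:t-1,:}$ to $W$, and return to line 1.
3. Set $x_t^\top=(b^\top M_{t-1}^{-1}W,\sqrt\alpha)$. Append a zero column to $W$, and then append the row $x_t^\top$.
4. Write row $t$ of the Cholesky factor of the Gram matrix of $x_1,\dots,x_t$, where shorter vectors are padded with zeros.

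If $A+\mu I\succ0$, no repair occurs and the output is the Cholesky factor of $A+\mu I$.

### 2.3. Dependence on $n$ and $\varepsilon$: row methods

**Theorem 2.1 (Accuracy of Algorithm 1).** *Let $A\in\mathcal A(n,\varepsilon)$, and suppose that $\mu\le1$ in (2.4). In exact arithmetic, Algorithm 1 is a well-defined row method. It makes at most $n$ repairs, uses $\mathcal O(n^3\log n)$ operations, and returns $L$ with*
$$\|A-LL^\top\|_{\max}\le3\mu\le20(\Lambda^2n\varepsilon^2)^{1/3}.$$

*Proof.* We check the invariants and record two properties of $P$. A potential argument then bounds the total duration of the repairs.

*Step 1: Well-definedness.* At line 1 we always have $WW^\top=M_{t-1}\succ0$. A repair adds the same PSD matrix to both sides, and line 3 extends the identity to $M_t$, with $\alpha>0$. The vector $x_t$ is nonzero in a coordinate where $x_1,\dots,x_{t-1}$ vanish, so the Gram matrix in line 4 is positive definite. Only the first $t$ rows of $A$ are used in step $t$. Termination is proved in Step 3.

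*Step 2: Properties of $P$.* An index lies in at most $\Lambda-1$ dyadic blocks of each list. Therefore
$$P_{ii}\le\Lambda^2\sum_\ell2^{-\ell}\beta=\mu^2.\tag{2.7}$$
The matrix $P_\ell$ is supported on $U_\ell\cup F_\ell$, and $F_\ell$ is a disjoint union of at most $\Lambda-1$ dyadic blocks $J$. Thus $P_\ell^{1/2}w_\ell=P_\ell^{1/2}(w-\sum_J\Pi_Jw)$, with the sum over these blocks. Cauchy–Schwarz gives
$$\sum_\ell w_\ell^\top P_\ell w_\ell\le w^\top Pw.\tag{2.8}$$

*Step 3: Total duration.* We prove by induction on $j$ that after $j$ repairs, of total duration $T$,
$$T\le n\beta/16,\qquad|F_\ell|\le16^{-\ell-1}n\quad\text{for all }\ell.\tag{2.9}$$
This is clear for $j=0$. Let $S_\ell$ be the set of indices in layers $\ell$ and higher just before repair $j$. The induction hypothesis gives $|S_\ell|\le16^{-\ell}n$.

Write $A=K+N$ with $K\succeq0$ and $\|N\|_{\max}\le\varepsilon$, and put
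$$N_{\ell h}=\Pi_{S_\ell}N\Pi_{S_h},\qquad P_\ell^*=\sum_{h\ge0}2^{h-\ell}(N_{\ell h}N_{\ell h}^\top)^{1/2}.$$
Since $\|N_{\ell h}\|_F\le4^{-\ell-h}n\varepsilon$, we have $\|P_\ell^*\|_F\le2\cdot8^{-\ell}n\varepsilon$.

Consider any one of the first $j$ repairs, with direction $w$. Each $w_\ell$ is supported on $S_\ell$. For any matrix $B$ and $\theta>0$, the singular value decomposition gives
$$2|x^\top By|\le\theta\,x^\top(BB^\top)^{1/2}x+\theta^{-1}y^\top(B^\top B)^{1/2}y.$$
Apply this to $w_\ell^\top N_{\ell h}w_h$ with $\theta=2^{h-\ell}$, and sum over $\ell$ and $h$. The result is $|w^\top Nw|\le\sum_\ell w_\ell^\top P_\ell^*w_\ell$.

At the start of the repair, $w^\top Mw$ is a positive multiple of $\alpha\le0$. Using $K\succeq0$ and (2.8), we obtain
$$\sum_\ell w_\ell^\top(P_\ell-P_\ell^*)w_\ell\le-\mu.\tag{2.10}$$
Now follow the potential
$$\Phi=\sum_\ell32^\ell\big\|\Pi_{F_\ell^c}(P_\ell-P_\ell^*)\Pi_{F_\ell^c}\big\|_F^2$$
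through the first $j$ repairs, with the matrices $P_\ell^*$ fixed. Initially $\Phi\le8n^2\varepsilon^2$. Enlarging a list cannot increase $\Phi$. By (2.10), a flow of duration $\tau\le\mu$ changes $\Phi$ by at most
$$-2\mu\tau+\tau^2\sum_\ell32^{-\ell}\|w_\ell\|^4\le-\mu\tau.$$
Hence $T\le8n^2\varepsilon^2/\mu=n\beta/16$.

By (2.5), $T=\sum_\ell32^\ell\operatorname{tr}P_\ell$. Each index in $F_\ell$ contributes $16^\ell\beta$ to this sum, so $|F_\ell|\le16^{-\ell-1}n$. This proves (2.9).

At most $T/\mu\le n/2$ repairs last the full time $\mu$. Every other repair lengthens a list, so there are at most $n/15$ of those.

*Step 4: Error.* By (2.7), $0\le\|x_t\|^2-A_{tt}\le\mu+\mu^2$. In particular $\|x_t\|^2\le3$.

Let $s<t$, and let $\tilde x_s$ be row $s$ of $W$ at the end of step $t$. Then $\langle\tilde x_s,x_t\rangle=A_{st}+P_{st}$, and $|P_{st}|\le\mu^2$. Moreover, $\|\tilde x_s-x_s\|^2$ is the increase of $P_{ss}$ since step $s$, which is at most $\mu^2$. Therefore
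$$|\langle x_s,x_t\rangle-A_{st}|\le\mu^2+\sqrt3\,\mu\le3\mu.$$

*Step 5: Cost.* By (2.9), at most $\Lambda$ layers are used, so each flow adds at most $\Lambda$ rank-one terms to $P$. A new dyadic block $J$ adds at most $|J|$ such terms, which can be found in $\mathcal O(|J|^3)$ operations. The sizes of all dyadic blocks sum to at most $\Lambda n$.

Thus there are $\mathcal O(n\log n)$ rank-one terms in total. Each costs $\mathcal O(n^2)$ to incorporate into $P$ and into a working Cholesky factor of $M_{t-1}$. Lines 3 and 4 cost $\mathcal O(n^2\log n)$ per row. ∎

Both lower bounds use the fact that an accurate factor must respect short linear relations. Call $V_0=I_d,V_1,\dots,V_h$ a *$k$-chain* if $V_j=V_{j-1}C_j$, where $C_j$ has orthonormal columns with at most $k$ nonzero entries each. We refer to the matrices $V_j$ as its *blocks*.

**Lemma 2.2 (Short relations).** *Let the columns $v_p$ of a $k$-chain carry distinct indices of $A$, and suppose $A_{pp'}=\langle v_p,v_{p'}\rangle+\eta\mathbf 1_{p=p'}$ on these indices. Let $L$ have error at most $\delta$, and let $y_p$ be row $p$ of $L$ restricted to a fixed set of columns. Let $Y$ be the matrix whose columns are the $y_p$ belonging to $V_0$. Then every block satisfies*
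$$\sum_{p\in V_j}\|y_p-Yv_p\|^2\le h^2d\,\big(2\eta+(1+\sqrt k)^2\delta\big).$$

*Proof.* Let $Y_j$ have the columns $y_p$, $p\in V_j$. By (2.3), each of the at most $d$ columns of $Y_j-Y_{j-1}C_j$ has squared norm at most $2\eta+(1+\sqrt k)^2\delta$. Now iterate
$$\|Y_j-YV_j\|_F\le\|Y_j-Y_{j-1}C_j\|_F+\|Y_{j-1}-YV_{j-1}\|_F.\qquad∎$$

**Theorem 2.3 (Row methods).** *Let $\psi=\min\{n\varepsilon,(n\varepsilon^2)^{1/3},1\}$. There are absolute constants $c,C>0$ such that, for all sufficiently large $n$ and all $\varepsilon>0$,*
$$c\,\psi\,(\log n)^{-2}\le\mathsf R(n,\varepsilon)\le C\,\psi\,(\log n)^{2/3}.$$

*Proof.* The upper bound follows from (2.1) and Theorem 2.1. For the lower bound we present many short vectors that appear orthogonal. Later rows reveal that they lie in a space of small dimension.

*Step 1: The inputs.* Let $h=\lceil\log_2n\rceil$, and fix $\delta$ with $8/(nh)\le\delta\le1/(49h^2)$. Choose powers of two $d$ and $r$ with
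$$\frac n{4h}\le d\le\frac n{2h},\qquad\frac{dh^2\delta}2<r\le dh^2\delta.$$
Then $2\le r\le d$ and $r\ge nh\delta/8$. Put $\sigma=7h\delta$, so that $\sigma^2\le\delta$.

Let $H$ be the orthogonal $2\times2$ Hadamard matrix. For diagonal sign matrices $D_1,\dots,D_{d/r}$ of order $r$, form the $2$-chains
$$I_r,\quad D_a(H^{\otimes j}\otimes I),\qquad j=1,\dots,\log_2r,$$
which share their first block. Let $w_1,\dots,w_d$ be the columns of their last blocks.

Two of these columns from the same chain are orthogonal. If the signs are random, two from different chains have an inner product that is an average of $r$ independent signs. By Hoeffding's inequality and a union bound, we can fix the signs so that $|\langle w_i,w_j\rangle|\le\sqrt{5h/r}$ for all $i\ne j$.

For $s\in\{\pm1\}^d$, list the vectors $\sigma s_1w_1,\dots,\sigma s_dw_d$, followed by all columns of the chains. There are at most $d(h+2)\le n$ of them, and we pad the list with zero vectors. Let $A_s$ be its Gram matrix with the leading $d\times d$ block replaced by $\sigma^2I$. The replacement changes each entry by at most
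$$\sigma^2\sqrt{5h/r}\le\varepsilon_\delta:=310\,h^2\delta^{3/2}n^{-1/2}.$$
So $A_s\in\mathcal A(n,\varepsilon_\delta)$.

*Step 2: No row method has error at most $\delta$.* Suppose one does. Its first $d$ rows $x_j$ do not depend on $s$, and $\|x_j\|^2\le2\delta$. Averaging over $s$ gives a choice with
$$\Big\|\sum_js_jx_jw_j^\top\Big\|_F^2\le2\delta d.$$
On this input, let $y_j$ be the row of $L$ belonging to the chain column $w_j$. Lemma 2.2 with $\eta=0$ gives a matrix $Y$ with $\sum_j\|y_j-Yw_j\|^2\le6h^2\delta d$. Its $r$ columns are rows of $L$, so $\|Y\|_F^2\le2r$.

Accuracy requires $s_j\langle x_j,y_j\rangle\ge\sigma-\delta\ge6h\delta$. Splitting $y_j=(y_j-Yw_j)+Yw_j$, we get
$$6h\delta d\le\sum_js_j\langle x_j,y_j\rangle\le\sqrt{2\delta d}\,\big(\sqrt{6h^2\delta d}+\sqrt{2r}\big)\le(\sqrt{12}+2)h\delta d.$$
This is false. Hence $\mathsf R(n,\varepsilon_\delta)\ge\delta$.

*Step 3: All values of $\varepsilon$.* If $\varepsilon=\varepsilon_\delta$ for an admissible $\delta$, the bound reads $\mathsf R\ge(n\varepsilon^2)^{1/3}(310h^2)^{-2/3}$. For larger $\varepsilon$, monotonicity gives $\mathsf R\ge1/(49h^2)$. For smaller $\varepsilon$, apply (2.2) at $\delta=8/(nh)$ to get $\mathsf R\ge c\,n\varepsilon h^{-3/2}$. ∎

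### 2.4. Dependence on $n$ and $\varepsilon$: column methods

**Theorem 2.4 (Column methods).** *For every $\gamma>0$ there is an $n_0$ such that, for all $n\ge n_0$ and $0<\varepsilon\le1/n$,*
$$n^{1-\gamma}\varepsilon\le\mathsf C(n,\varepsilon)\le n\varepsilon.$$

Think of $A$ as a Gram matrix. A column method commits to the projection of every remaining vector onto the span of its pivots. Suppose a remaining vector is only weakly correlated with each pivot. Then a tiny change in the Gram matrix of the pivots can make its true projection nearly vanish, so the committed projection must be small. On the other hand, short relations force the committed projections to be nearly linear. We build an input on which these requirements conflict for every choice of pivots.

The method may pivot on vectors strongly correlated with the one we wish to test. The next lemma removes these correlations at small cost.

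Fix an integer $m\ge2$ and let $k$ be a large power of two. We write $a\lesssim b$ if $a\le(\log k)^Cb$ for all large $k$, where $C$ and the threshold depend only on $m$.

**Lemma 2.5 (Avoiding the pivots).** *There is a matrix $G\in\mathbb R^{k\times k/16}$, with orthonormal columns $g_i$ and $\|G\|_{\max}\lesssim k^{-1/2}$, that has the following property. Put*
$$G_j=I_k^{\otimes j}\otimes G^{\otimes(m+1-j)},\qquad0\le j\le m,$$
*and let $\mathcal S$ be any set of columns of $G_0,\dots,G_m$. For each column $w$ of $G_0$ there is a vector $u_w=\phi\otimes g_i$, with $\|\phi\|_\infty\lesssim k^{-m/2}$, such that*
$$u_w\perp\mathcal S,\qquad u_w=0\ \text{ if }w\in\mathcal S,\qquad\sum_w\|u_w-w\|^2\lesssim|\mathcal S|.$$

*Proof.* We first treat one tensor factor by the truncation method of [12]. We then apply the result along a tree.

*Step 1: Choice of $G$.* Take $G$ uniformly at random. For a fixed unit vector $x$, the mean of $\|G^\top x\|$ is at most $1/4$. By concentration on the sphere, it exceeds $3/8$ with probability at most $2e^{-ck}$. A union bound over $1/4$-nets of coordinate subspaces gives an absolute constant $c_0\in(0,1)$ such that, with probability $1-o(1)$,
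$$\|G^\top x\|\le\|x\|/2\quad\text{whenever }|\operatorname{supp}x|\le2c_0k.\tag{2.11}$$
The entry bound also holds with probability $1-o(1)$. Fix such a $G$ and let $Q=GG^\top$.

*Step 2: One factor.* Let $g$ be a column of $G$, and let $J\subseteq[k]$ have at most $c_0k$ elements. We construct $\tilde g$ with
$$Q\tilde g=g,\qquad\Pi_J\tilde g=0,\qquad\|\tilde g\|_\infty\lesssim k^{-1/2},\qquad\|\tilde g-g\|^2\lesssim|J|/k.\tag{2.12}$$
Set $r_0=g$, $f_0=g-\Pi_Jg$, and $r_{j+1}=Q(r_j-f_j)=r_j-Qf_j$. For $j\ge1$, obtain $f_j$ from $r_j$ by zeroing the entries in $J$ and the $\lfloor c_0k\rfloor$ entries of largest magnitude.

Then $\|r_1\|\le\|\Pi_Jg\|$. For $j\ge1$ we have $\|f_j\|_\infty\le\|r_j\|/\sqrt{c_0k}$, and (2.11) gives $\|r_{j+1}\|\le\|r_j\|/2$. So $\tilde g=\sum_jf_j$ satisfies $\|\tilde g-g\|\le3\|\Pi_Jg\|$, and (2.12) follows.

*Step 3: Bad words.* Fix $w=g_{i_1}\otimes\dots\otimes g_{i_{m+1}}$. The words $\omega\in[k]^j$, $0\le j\le m$, form a $k$-ary tree. Mark $\omega$ if the column
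$$e_\omega\otimes g_{i_{j+1}}\otimes\dots\otimes g_{i_{m+1}}$$
of $G_j$ belongs to $\mathcal S$. Let $\sigma(w)$ be the sum of $k^{-|\omega|}$ over the marked words. A column of $G_j$ produces a mark for exactly $(k/16)^j$ choices of $w$. Hence $\sum_w\sigma(w)\le|\mathcal S|$.

Working up from depth $m$, call a word *bad* if it is marked or has more than $c_0k$ bad children. Let $b_j$ be the fraction of bad words at depth $j$, with $b_{m+1}=0$. Then $b_j$ is at most the marked fraction at depth $j$ plus $b_{j+1}/c_0$. Therefore $b_j\le c_0^{-m}\sigma(w)$ for all $j$.

If the root is bad, set $u_w=0$. Then $\|u_w-w\|^2=1=b_0\lesssim\sigma(w)$. This includes the case $w\in\mathcal S$.

*Step 4: The vector $u_w$.* If the root is not bad, define $\phi_0=1$ and
$$\phi_{j+1}=\sum_{\omega\in[k]^j\text{ not bad}}\phi_j(\omega)\,e_\omega\otimes\tilde g_\omega.$$
Here $\tilde g_\omega$ is given by (2.12), with $g=g_{i_{j+1}}$ and $J$ the set of bad children of $\omega$. By induction, $\phi_j$ vanishes on bad words and $\|\phi_j\|_\infty\lesssim k^{-j/2}$. Set $u_w=\phi_m\otimes g_{i_{m+1}}$.

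Contracting the last factor of $\phi_{j+1}$ with $g_i$ gives $\phi_j$ if $i=i_{j+1}$, and zero otherwise. Consider a column of $G_j$ with word $\omega$. Its inner product with $u_w$ is therefore $\phi_j(\omega)$ if its last $m+1-j$ factors agree with those of $w$, and zero otherwise. Marked words are bad, so $u_w\perp\mathcal S$.

Finally, (2.12) gives
$$\|\phi_{j+1}-\phi_j\otimes g_{i_{j+1}}\|^2\lesssim k^{-j}\,\frac{b_{j+1}k^{j+1}}k\lesssim\sigma(w).$$
Telescoping yields $\|u_w-w\|^2\lesssim\sigma(w)$. Summing over $w$ completes the proof. ∎

*Proof of Theorem 2.4.* The upper bound is (2.1). For the lower bound, choose $m\ge2$ with $(m-\frac32)/(m+2)>1-\gamma$. Let $k$ be the largest power of two with $k^{m+2}\le n$. It suffices to show that, for large $k$, no column method has error at most $k^{m-3/2}\varepsilon$ on $\mathcal A(n,\varepsilon)$.

Suppose one does. Rescale its input by $k^m\varepsilon\le1/2$, as in (2.2). We obtain a column method with error at most $\delta=k^{-3/2}$ on every symmetric matrix that has entries in $[-2,2]$ and is entrywise within $k^{-m}$ of a PSD matrix. Set
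$$d=k^{m+1},\qquad q=\lceil k^{1/20}\rceil,\qquad t=\lceil dk^{-1/4}\rceil,\qquad\eta=k^{-1/2}.$$

*Step 1: The vectors.* Let $H$ be the orthogonal Walsh–Hadamard matrix of order $k$, and let $H_j=H^{\otimes j}\otimes I_k^{\otimes(m+1-j)}$. For $a=1,\dots,q$, take independent random diagonal sign matrices $D_a,E_a$ of order $d$, and put $\Theta_a=D_aH_{m+1}E_a$. Then
$$I_d,\quad D_aH_1,\dots,D_aH_{m+1},\quad\Theta_aG_m,\dots,\Theta_aG_1,\ \Theta_aG_0,\ \Theta_aG_0$$
is a $k$-chain. Indeed, apart from signs, each transition acts on at most one tensor factor. The last block is repeated on purpose. We call the last $m+2$ blocks *tower $a$*.

Let $V$ contain all blocks of all these chains, with $I_d$ included once. Its columns $v_p$ are unit vectors. There are at most $(1+q(2m+3))d\le k^{m+2}\le n$ of them, and $\|V\|^2\lesssim q$.

*Step 2: Choice of the signs.* We claim that each of the following holds with probability $1-o(1)$.

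- **(a)** $\sum_a\Theta_aG_0G_0^\top\Theta_a^\top\succeq\frac12\,16^{-m-1}q\,I$.
- **(b)** $\|V_J\|^2\le m+3$ for every set $J$ of at most $t$ indices from the towers.
- **(c)** $\|V_J^\top\Theta_a(\phi\otimes g_i)\|^2\lesssim q/k$ for all $a$ and $i$, all $\phi$ with $\|\phi\|_\infty\le k^{-m/2}$, and all sets $J$ of at most $k^m$ indices outside tower $a$.

For (a), the summands are independent orthogonal projections. Averaging over $E_a$ and then over $D_a$ shows that each has mean $16^{-m-1}I$. The matrix Chernoff inequality [20] states that a sum of independent PSD matrices of order $d$ and norm at most one, with mean $\nu I$, has least eigenvalue below $\nu/2$ with probability at most $de^{-\nu/8}$. This gives (a).

For (b), write tower $a$ as $D_aF_a$, where $F_a=H_{m+1}E_a[G_m,\dots,G_0,G_0]$. By Hoeffding's inequality, $\|F_a\|_{\max}\lesssim d^{-1/2}$ for all $a$ with probability $1-o(1)$. Condition on such $E_1,\dots,E_q$.

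We use [18, Lemma 3.5] in the following form. If $F\in\mathbb R^{d\times d'}$ with $d'\ge d$, if $t\ge2$, and if $\Sigma$ is a random diagonal sign matrix, then
$$\mathbb E\max_{|J|\le t}\|F_J^\top\Sigma F_J\|\le C\|F\|_{\max}\|F\|\sqrt t\,\log t\,\log d'.$$
For $a\ne b$, take $\Sigma=D_aD_b$ and $F=[F_a,F_b]$, padded with zero columns. The right side is $\lesssim k^{-1/8}$. The maximum on the left bounds the $(a,b)$ block of $V_J^\top V_J$ for every $J$ in (b).

Since $q^2k^{-1/8}=\mathcal O(k^{-1/40})$, Markov's inequality shows that these maxima sum to at most one with probability $1-o(1)$. The diagonal blocks have norm at most $m+2$. This gives (b).

For (c), convexity reduces us to the $2^{k^m}$ vertices $\phi$ of the cube. It also suffices to test against vectors $c$ in a $1/2$-net of the unit sphere of $\mathbb R^J$. The logarithm of the total number of tests is $\lesssim k^m$.

The matrix $V_J$ does not depend on $E_a$. Given the other signs,
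$$\langle V_Jc,\Theta_a(\phi\otimes g_i)\rangle=\langle H_{m+1}^\top D_aV_Jc,\ E_a(\phi\otimes g_i)\rangle$$
is a Rademacher sum with variance at most $\|V\|^2\|\phi\otimes g_i\|_\infty^2\lesssim q/d$. By Hoeffding's inequality and a union bound, all these sums have square $\lesssim k^mq/d=q/k$ with probability $1-o(1)$. This gives (c).

Fix signs for which (a), (b) and (c) hold.

*Step 3: The pivots give a lower bound.* Put $\hat v_p=(v_p,\sqrt\eta\,e_p)$. Let $A$ be the Gram matrix of these vectors, padded with zeros to order $n$. Run the method on $A$ until it has processed $t$ pivots outside the padding. Call this set of pivots $S$, and let $S_a$ be its part in tower $a$.

Let $y_p$ be the part of row $p$ of $L$ written so far. All $p$ satisfy $\|y_p\|^2\le2$. For $p\in S$ the rest of the row is zero, so $\|y_p\|^2\ge1/2$. Lemma 2.2 gives one matrix $Y$ such that, in every block,
$$\sum_p\|y_p-Yv_p\|^2\lesssim\eta d.\tag{2.13}$$
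There are $\mathcal O(q)$ blocks. Hence every $J\subseteq S$ satisfies
$$|J|\lesssim\|V_J\|^2\|Y\|_F^2+q\eta d.\tag{2.14}$$

*Step 4: A second input gives an upper bound.* Fix $a$, and apply Lemma 2.5 to the columns of $G_0,\dots,G_m$ that correspond to $S_a$. Let $w$ be a column of $G_0$. Let $p,p'$ be its two indices in the repeated last block, so that $v_p=v_{p'}=\Theta_aw$. We claim that
$$\|y_p\|^2\lesssim\|u_w-w\|^2+q\eta.\tag{2.15}$$
This is immediate if $u_w=0$. Otherwise $p,p'\notin S$, and we construct a second input that the method cannot yet distinguish from $A$.

For $i\in S$ put $\xi_i=\langle\Theta_au_w,v_i\rangle$. These numbers vanish on $S_a$. Let $J$ consist of the $k^m$ indices of $S\setminus S_a$ with the largest $|\xi_i|$, or of all of them if there are fewer. By (c),
$$\sum_{i\in J}\xi_i^2\lesssim q/k,\qquad\xi_i^2\lesssim qk^{-m-1}\quad(i\in S\setminus J).$$
Define
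$$z=\Big(\Theta_au_w,\ -\eta^{-1/2}\sum_{i\in J}\xi_ie_i\Big),\qquad B=(I+\eta^{-1}zz^\top)^{1/2}.$$
Then $\langle z,\hat v_i\rangle$ equals zero on $J$ and $\xi_i$ on $S\setminus J$. Now set
$$v_i'=(B\hat v_i,0)\quad(i\in S),\qquad v_i'=(B^{-1}\hat v_i,\zeta_i)\quad(i\notin S),$$
where
$$\zeta_i^2=\|\hat v_i\|^2-\|B^{-1}\hat v_i\|^2=\frac{\langle z,\hat v_i\rangle^2}{\eta+\|z\|^2}.$$
Since $\langle z,\hat v_p\rangle=\langle z,\hat v_{p'}\rangle$, we may choose the signs so that $\zeta_{p'}=-\zeta_p$.

Let $K'$ be the padded Gram matrix of the $v_i'$. For $i,j\in S$,
$$|K'_{ij}-A_{ij}|=\eta^{-1}|\langle z,\hat v_i\rangle\langle z,\hat v_j\rangle|\lesssim qk^{-m-1/2}.$$
For large $k$ this is at most $k^{-m}$. Let $A'$ be $K'$ with its $S\times S$ block replaced by that of $A$. Its entries are at most $1+\eta$ in magnitude, so the method has error at most $\delta$ on $A'$.

The matrices $A$ and $A'$ have the same diagonal, the same columns in $S$, and the same padding columns. The method therefore chooses the same pivots and writes the same vectors $y_i$ on both inputs.

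Put $\bar v=(\hat v_p+\hat v_{p'})/2$. Apply (2.3) to $A'$ with $c=(e_p+e_{p'})/2$. Since $\|B^{-1}\|\le1$ and $\|B^{-1}z\|^2\le\eta$,
$$\Big\|\frac{y_p+y_{p'}}2\Big\|^2\le\|B^{-1}\bar v\|^2+\delta\le2\|\bar v-z\|^2+2\eta+\delta.$$
Here
$$\|\bar v-z\|^2=\|w-u_w\|^2+\frac\eta2+\eta^{-1}\sum_{i\in J}\xi_i^2\lesssim\|w-u_w\|^2+q\eta.$$
Applying (2.3) to $A$ gives $\|y_p-y_{p'}\|^2\le2\eta+4\delta$. Together these estimates prove (2.15).

*Step 5: The contradiction.* Sum (2.15) over $w$. By Lemma 2.5 and (2.13),
$$\|Y\Theta_aG_0\|_F^2\lesssim|S_a|+q\eta d.$$
Sum over $a$ and use (a). Then apply (2.14) to $J=\bigcup_aS_a$ and use (b). This gives
$$q\|Y\|_F^2\lesssim\sum_a|S_a|+q^2\eta d\lesssim\|Y\|_F^2+q^2\eta d.$$
Since $q$ grows faster than every power of $\log k$, it follows that $\|Y\|_F^2\lesssim q\eta d$. Finally, (2.14) with $J=S$ and $\|V_S\|^2\lesssim q$ gives
$$dk^{-1/4}\le t\lesssim q^2\eta d\lesssim dk^{-2/5}.$$
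This is false for large $k$. ∎

For $\varepsilon=n^{-a}$ with fixed $1\le a<2$, Theorems 2.3 and 2.4 give
$$\frac{\mathsf C(n,\varepsilon)}{\mathsf R(n,\varepsilon)}=n^{(2-a)/3+o(1)}.$$
At $\varepsilon=1/n$, every column method has worst-case error at least $n^{-o(1)}$, while Algorithm 1 has error $\mathcal O(n^{-1/3}\log^{2/3}n)$.

## 3. Application to finite-time Cholesky

We now place the algorithm of [14] on this scale. Given a pivot $\alpha\in(0,1]$ and an evolution time $T$, it writes $\sqrt p$ on the diagonal and multiplies the residual column by $g$, where
$$\frac1p=e^{-2\alpha T}+\frac{1-e^{-2\alpha T}}\alpha,\qquad g=\frac{1-e^{-pT}}{\sqrt p}.$$
At $\alpha=0$ it takes $p=1/(1+2T)$. Large pivots are almost unchanged, so the rule does not prevent the amplification described in [9].

**Proposition 3.1 (Finite-time Cholesky).** *Let $2^{-n}\le\varepsilon\le1/10$. For every $T>0$ there is an $A\in\mathcal A(n,\varepsilon)$ on which finite-time Cholesky, in exact arithmetic, has error at least $1/(1+80\ln(4/\varepsilon))$.*

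*Proof.* If $T\le40\ln(4/\varepsilon)$, take $A=\operatorname{diag}(1,0,\dots,0)$. The error is $1/(1+2T)$.

Otherwise, let $K$ be tridiagonal with diagonal $(\frac18,\frac58,\dots,\frac58)$ and off-diagonal entries $\frac14$. All its exact pivots equal $\frac18$, so $K\succ0$. Take $A=K-\varepsilon e_1e_1^\top$. The computed factor is bidiagonal, and its pivots satisfy $\alpha_{j+1}=\frac58-g(\alpha_j)^2/16$.

For $\frac1{40}\le\alpha\le\frac18$ we have $p\ge\alpha$ and $e^{-\alpha T}\le\varepsilon/4$. Therefore
$$g^2\ge\frac{(1-e^{-\alpha T})^3}\alpha\ge\frac1\alpha-30\varepsilon.$$
Put $\Delta_j=\frac18-\alpha_j$, so that $\Delta_1=\varepsilon$. As long as $\alpha_j\ge\frac1{40}$, induction gives
$$\Delta_{j+1}\ge\frac{\Delta_j}{2\alpha_j}-2\varepsilon\ge2\Delta_j.$$
Since $2^{n-2}\varepsilon\ge\frac14$, some $j<n$ has $\alpha_j<\frac1{40}$.

Suppose the error were at most $\frac1{40}$. Then $L_{jj}^2\le\frac1{20}$ and $L_{j+1,j}^2\le\frac{13}{20}$, so $(LL^\top)_{j+1,j}<0.19$. But $A_{j+1,j}=\frac14$, a contradiction. The error therefore exceeds $\frac1{40}$, which is larger than the stated bound. ∎

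For $\varepsilon=2^{-53}$ and $n\ge53$, the worst-case error thus exceeds $3\times10^{-4}$ for every fixed $T$.

## 4. Discussion

In the entrywise model with $\varepsilon\le1/n$, deterministic pivoting and pivot modification gain at most a factor $n^{o(1)}$ over a fixed shift, as long as the factor is written one column per column read. A polynomial gain is available without pivoting when $\varepsilon=n^{-a}$ with $1\le a<2$. It comes from writing rows and revising the working matrix after a failure. A row method may revise the projection of a new vector onto the old ones until that vector arrives. A column method has already fixed it.

These results concern errors in the input. We have not analyzed rounding errors inside Algorithm 1, and we report no experiments. The constants are not optimized: the bound $3\mu$ is smaller than $n\varepsilon$ only when $n^2\varepsilon>6912\Lambda^2$. The algorithm also needs $\varepsilon$ as an input.

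The second input in the proof of Theorem 2.4 depends on the pivots chosen. The theorem therefore does not cover randomized pivoting, as in [3], when a small probability of failure is allowed. Whether a randomized column method can improve polynomially on $n\varepsilon$ is open. So are the exact logarithmic factors for row methods and the size of the $n^{o(1)}$ factor for column methods.
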